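# A short convergence proof for the hybrid algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chuang and Du proved, by two separate arguments, that a hybrid projected Landweber algorithm and a hybrid alternating CQ-algorithm converge weakly for a solvable split equality problem in Hilbert spaces. We obtain both theorems from a single inequality. The stepsize test of the algorithms compares two values of a parabola, and the length of the corrector step is the position of its vertex. This observation gives the inequality, which controls the distance to a solution and the residual at the same time. The proof uses no operator norm estimates and no monotone operator theory. It requires only that a solution exists and that the stepsizes pass the test and stay bounded away from zero. The applications to the split feasibility problem and the linear inverse problem follow under the same assumptions.

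**MSC:** 47J25; 65K10; 90C25

**Keywords:** split equality problem; projected Landweber algorithm; alternating CQ-algorithm; weak convergence

## 1 Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators with adjoints $A^*$ and $B^*$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$.

The split equality problem of Moudafi [1] is

$$\text{(SEP)}\qquad \text{find }(x,y)\in\Omega:=\{(x,y)\in C\times Q: Ax=By\}.$$

Two basic methods for it have the form

$$\begin{cases}x_{n+1}=P_C[x_n-\rho_nA^*(Ax_n-By_n)],\\ y_{n+1}=P_Q[y_n+\rho_nB^*(As_n-By_n)].\end{cases}$$

The choice $s_n=x_{n+1}$ is the alternating CQ-algorithm [1], and $s_n=x_n$ is the projected Landweber algorithm of Byrne and Moudafi [2]. Chuang and Du [3] added a stepsize test and a corrector step to each method. Their main results, Theorems 2.1 and 2.2 of [3], give weak convergence of these hybrid algorithms when $\Omega\ne\emptyset$ and the stepsizes satisfy conditions involving $\|A\|$ and $\|B\|$.

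The corrector is of the projection and contraction type of He [4] and Solodov and Tseng [5]. The closest general theory is that of the hybrid proximal methods of Solodov and Svaiter [6, 7]; see also Svaiter [8], Giselsson [9], and Bùi and Combettes [10]. That theory can be adapted to both algorithms, and it identifies the limit through maximal monotonicity.

In this paper we prove the two theorems of [3] together by a short direct argument. Several ingredients come from earlier work:

- The product space formulation of (SEP) is standard; see, for example, [11].
- The expansion of squared norms in (2.6) is the one used for hybrid proximal methods [8, Lemma 2.9]. The unit step and the projection step are treated together in [7].
- The residual term in (2.4) is computed in [3] and then discarded. Dong and Jiang [12] use such a term in the step length of related algorithms.
- The uniqueness argument for the weak cluster point is Opial's [13].

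Our contribution is an arrangement in which the other estimates of the earlier proofs are unnecessary; Remark 2.2 lists them. None of the cited results is used in the proof. The algorithms are unchanged, so we refer to [3] for numerical results.

## 2 Main results

We need only the following textbook properties of projections.

**Lemma 2.1** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. For $a\in H$ and $p\in K$,*

(i) $\langle a-P_Ka,\,P_Ka-p\rangle\ge0$;

(ii) $\|P_Ka-p\|\le\|a-p\|$.

*Proof* On $[0,1]$, the function $t\mapsto\|a-P_Ka+t(P_Ka-p)\|^2$ is smallest at $0$. Its derivative there is therefore nonnegative, which is (i). Expanding its value at $t=1$ and using (i) gives (ii). □

### 2.1 The hybrid algorithms in a common form

Fix $\delta\in(0,1)$ and $(x_1,y_1)\in H_1\times H_2$. Below, $s_n:=x_n$ gives the hybrid projected Landweber algorithm [3, Algorithm 2.1], and $s_n:=u_n$ gives the hybrid alternating CQ-algorithm [3, Algorithm 2.2].

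**Algorithm 2.1** For $n=1,2,\dots$, perform the following steps.

Step 1. Put

$$\begin{cases}u_n=P_C[x_n-\rho_nA^*(Ax_n-By_n)],\\ v_n=P_Q[y_n+\rho_nB^*(As_n-By_n)],\\ \varepsilon_{n,1}=\rho_nA^*[(Au_n-Bv_n)-(Ax_n-By_n)],\\ \varepsilon_{n,2}=\rho_nB^*[(As_n-By_n)-(Au_n-Bv_n)],\end{cases}$$

with a stepsize $\rho_n>0$ that passes the test

$$\|\varepsilon_{n,1}\|^2+\|\varepsilon_{n,2}\|^2\le\delta\bigl(\|x_n-u_n\|^2+\|y_n-v_n\|^2\bigr).\tag{2.1}$$

Step 2. Stop if $(u_n,v_n)=(x_n,y_n)$.

Step 3. With $D_{(n,1)}=x_n-u_n+\varepsilon_{n,1}$ and $D_{(n,2)}=y_n-v_n+\varepsilon_{n,2}$, put

$$\begin{cases}\alpha_n=\dfrac{\langle x_n-u_n,D_{(n,1)}\rangle+\langle y_n-v_n,D_{(n,2)}\rangle}{\|D_{(n,1)}\|^2+\|D_{(n,2)}\|^2},\\[2mm] x_{n+1}=P_C[x_n-\alpha_nD_{(n,1)}],\\ y_{n+1}=P_Q[y_n-\alpha_nD_{(n,2)}].\end{cases}$$

The next remark shows that suitable stepsizes exist. The convergence proof does not use it.

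**Remark 2.1** Let $L=\|A\|^2+\|B\|^2$. For either choice of $s_n$, the test (2.1) holds whenever $\rho_nL\le\sqrt\delta$.

*Proof* Let $R=\|x_n-u_n\|^2+\|y_n-v_n\|^2$. The bracketed vectors in $\varepsilon_{n,1}$ and $\varepsilon_{n,2}$ have norm at most $\|A\|\|x_n-u_n\|+\|B\|\|y_n-v_n\|\le\sqrt{LR}$. So the left side of (2.1) is at most $\rho_n^2L^2R$. □

**Theorem 2.1** *Suppose that $\Omega\ne\emptyset$, and run Algorithm 2.1 with either choice of $s_n$. If it stops at iteration $n$, then $(x_n,y_n)\in\Omega$. If it never stops and $\liminf_{n\to\infty}\rho_n>0$, then $x_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar y$ for some $(\bar x,\bar y)\in\Omega$.*

*Proof* In the Hilbert space $H_1\times H_2$, let $K=C\times Q$ and $G(x,y)=Ax-By$. Then $\Omega=K\cap\ker G$, $G^*h=(A^*h,-B^*h)$, and $P_K$ acts componentwise. Write

$$z_n=(x_n,y_n),\quad w_n=(u_n,v_n),\quad r_n=z_n-w_n,\quad d_n=r_n+(\varepsilon_{n,1},\varepsilon_{n,2}).$$

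Let $a_n$ be the pair of points projected in Step 1. The definitions give

$$w_n=P_Ka_n,\qquad d_n=a_n-w_n+\rho_nG^*Gw_n,\tag{2.2}$$

and Step 3 reads

$$z_{n+1}=P_K(z_n-\alpha_nd_n),\qquad\alpha_n=\langle r_n,d_n\rangle/\|d_n\|^2.\tag{2.3}$$

Let $p\in\Omega$. Since $Gp=0$, (2.2) and Lemma 2.1(i) give

$$\langle d_n,w_n-p\rangle\ge\rho_n\|Gw_n\|^2.\tag{2.4}$$

If the algorithm stops, then $r_n=0$, and $d_n=0$ by (2.1). Thus (2.4) shows that $z_n=w_n\in\Omega$.

If $r_n\neq0$, consider $\varphi(t)=\|r_n-td_n\|^2$. The test (2.1) says that $\varphi(1)\le\delta\varphi(0)<\varphi(0)$. So $d_n\ne0$, and by (2.3) the parabola $\varphi$ has its minimum at $\alpha_n$. This point is closer to $1$ than to $0$, because $\varphi(1)<\varphi(0)$. Hence

$$\alpha_n>\tfrac12,\qquad\varphi(\alpha_n)\le\varphi(1)\le\delta\varphi(0).\tag{2.5}$$

Apply Lemma 2.1(ii), expand the squared norm of $z_n-td_n-p=(r_n-td_n)+(w_n-p)$ at $t=\alpha_n$ and at $t=0$, and use (2.4) and (2.5):

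$$\begin{aligned}\|z_{n+1}-p\|^2-\|z_n-p\|^2&\le\|z_n-\alpha_nd_n-p\|^2-\|z_n-p\|^2\\&=\varphi(\alpha_n)-\varphi(0)-2\alpha_n\langle d_n,w_n-p\rangle\\&\le-(1-\delta)\|r_n\|^2-\rho_n\|Gw_n\|^2.\end{aligned}\tag{2.6}$$

Now suppose that the algorithm never stops and $\liminf_{n\to\infty}\rho_n>0$. By (2.6), $\|z_n-p\|$ decreases to a limit for every $p\in\Omega$. So the left side of (2.6) tends to $0$, which forces $r_n\to0$ and $Gw_n\to0$.

The bounded sequence $\{z_n\}$ has a weakly convergent subsequence. Whenever $z_{n_k}\rightharpoonup q$, we also have $w_{n_k}\rightharpoonup q$. Since $K$ is weakly closed and $G$ is weakly continuous, $q\in K$ and $Gq=0$, that is, $q\in\Omega$. If $q$ and $q'$ are two such limits, then

$$2\langle z_n,q-q'\rangle=\|z_n-q'\|^2-\|z_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Passing to the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. Hence $\{z_n\}$ converges weakly to a point of $\Omega$. □

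### 2.2 Hybrid projected Landweber algorithm and hybrid alternating CQ-algorithm

We now recover Theorems 2.1 and 2.2 of [3]. A run that stops is regarded as constant from then on.

**Theorem 2.2** (Chuang and Du) *Suppose that $\Omega\ne\emptyset$, that $\{\rho_n\}$ satisfies (2.1), and that one of the following holds:*

(a) *$s_n=x_n$ and $0<\rho_n<2/(\|A\|^2+\|B\|^2)$ for all $n$, and*

$$\liminf_{n\to\infty}\rho_n\bigl(2-\rho_n(\|A\|^2+\|B\|^2)\bigr)>0;$$

(b) *$s_n=u_n$ and $0<\rho_n<1/\max\{\|A\|^2,\|B\|^2\}$ for all $n$, and*

$$\liminf_{n\to\infty}\rho_n(1-\rho_n\|A\|^2)>0\quad\text{or}\quad\liminf_{n\to\infty}\rho_n(1-\rho_n\|B\|^2)>0.$$

*Then the iterates of Algorithm 2.1 satisfy $x_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar y$ for some $(\bar x,\bar y)\in\Omega$.*

*Proof* Each expression under a lower limit is at most $2\rho_n$. So $\liminf_{n\to\infty}\rho_n>0$, and Theorem 2.1 applies. □

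**Remark 2.2** The proof of Theorem 2.1 removes the following parts of the earlier arguments.

(i) In [3], the right side of our inequality (2.4) is replaced by $0$. The convergence $Ax_n-By_n\to0$ must then be recovered by a second descent estimate, which differs between the two algorithms [3, (2.21)–(2.25) and (2.54)–(2.62)]. Here that stage is absent, together with its case distinction and the upper bounds on $\rho_n$ that it needs.

(ii) The lower bound on $\alpha_n$ and the convergence $r_n\to0$ come from two separate computations in [3, (2.2)–(2.3) and (2.16)–(2.20)]. The comparison $\varphi(1)\le\delta\varphi(0)$ replaces both.

(iii) By (2.2), $d_n/\rho_n\in(G^*G+N_K)w_n$, where $N_K$ is the normal cone operator of $K$. Apart from the final projection onto $K$, the iteration is therefore a hybrid projection-proximal step in the sense of [6]. An argument along the lines of [6] or [10, Theorem 4.2] would also avoid upper bounds on $\rho_n$. It would first show $\alpha_nd_n\to0$, then deduce $r_n\to0$ and $d_n/\rho_n\to0$, and finally invoke the maximal monotonicity of $G^*G+N_K$ and the weak-strong closedness of its graph. Our proof reads $r_n\to0$ and $Gw_n\to0$ directly from (2.6). It needs no estimate of $\|d_n\|$ and neither fact about monotone operators.

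## 3 Applications of the split equality problem

The two results below contain Theorems 3.1 and 3.2 of [3], whose stepsize conditions imply $\liminf_{n\to\infty}\rho_n>0$ as above. We keep the convention on runs that stop.

### 3.1 The split feasibility problem

The split feasibility problem of Censor and Elfving [14] asks for a point of $\Omega_1:=\{x\in C:Ax\in Q\}$. With $H_3=H_2$, $B=I$ and $s_n=u_n$, Algorithm 2.1 becomes [3, Algorithm 3.1].

**Theorem 3.1** *In this setting, suppose that $\Omega_1\ne\emptyset$, that (2.1) holds, and that $\liminf_{n\to\infty}\rho_n>0$. Then $\{x_n\}$ converges weakly to a point of $\Omega_1$.*

*Proof* Here $\Omega=\{(x,Ax):x\in\Omega_1\}$, so Theorem 2.1 applies. □

### 3.2 Linear inverse problem

For $b\in H_2$, let $\Omega_2:=\{x\in C:Ax=b\}$. In the setting of Section 3.1, take $Q=\{b\}$ and $y_1=b$. Then $y_n=v_n=b$ and $\varepsilon_{n,2}=D_{(n,2)}=0$ for all $n$, and Algorithm 2.1 becomes [3, Algorithm 3.2].

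**Theorem 3.2** *In this setting, suppose that $\Omega_2\ne\emptyset$, that (2.1) holds, and that $\liminf_{n\to\infty}\rho_n>0$. Then $\{x_n\}$ converges weakly to a point of $\Omega_2$.*

*Proof* This is Theorem 3.1 with $Q=\{b\}$. □
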